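\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\NK}{Node-Kayles}
\newcommand{\SP}{Sprague-Grundy}
\newcommand{\NN}{{\cal N}}
\newcommand{\PP}{{\cal P}}
\newcommand{\LL}{{\cal L}}
\newcommand{\play}[1]{\begin{center}{\sc #1}\end{center}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\par\vskip 4mm}

\begin{document}

\title{\Large\bf Compound \NK\ on Graphs with\\ Pendant Paths and Subdivided Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guignard and Sopena described the losing paths of \NK\ in ten of Conway's twelve versions of compound games. We replace the path by an arbitrary connected graph carrying a pendant path of variable length, and show that the losing lengths keep their form in all ten versions. They are ultimately periodic in eight versions, and ultimately have a geometric period of ratio~2 in the other two. In five versions, the period and preperiod are independent of the graph and apply to all subdivided edges at once. These five versions can therefore be solved in polynomial time on graphs with a bounded number of vertices of degree at least three, which include all subdivided stars.

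\medskip
\noindent{\bf AMS Mathematics Subject Classification:} 91A46, 91A43.
\end{abstract}

\section{Introduction}

In an {\em impartial game}, two players move in turn, and the positions that can be reached in one move, called {\em options}, do not depend on whose turn it is~\cite{WW,ONAG}. Whoever moves last wins under {\em normal play} and loses under {\em mis\`ere play}. The {\em outcome} of a position is $\NN$ if the player about to move can force a win, and $\PP$ otherwise. A $\PP$-position is also called {\em losing}.

When a position has several components, one must say in how many of them a player moves, when the game stops, and who wins. Building on work of Smith~\cite{SMITH}, Conway~\cite[Chapter~14]{ONAG} obtained twelve versions of {\em compound games} in this way.

In \NK, the board is a finite simple graph, and playing a vertex $u$ deletes its closed neighbourhood $N[u]$. The graph tends to fall apart during the game, so each of the twelve versions gives a different game, even from a connected starting position.

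Most of the literature concerns the disjunctive compound under normal play. Schaefer~\cite{SCHAEFER} showed that this version is PSPACE-complete. Polynomial algorithms were given by Bodlaender and Kratsch~\cite{BK} for graphs of bounded asteroidal number, and by Fleischer and Trippen~\cite{FT} for subdivided stars of bounded degree. Songsuwan~\cite{SONG} recently considered a fixed tree with a growing pendant path. He reduced the ultimate periodicity of its \SP\ numbers to a boundedness property, which he left open.

The other versions were studied by Guignard and Sopena~\cite{GS}. On paths, their analysis covers all versions except the two disjunctive ones under mis\`ere play. They asked for extensions to further graphs, beginning with stars, and announced one for the continued conjunctive compound on stars. More variants are treated in Guignard's thesis~\cite{THESIS}, which we have not been able to consult.

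Periodicity has been carried from paths to larger graphs for games whose moves cannot disconnect the board. Beaudou {\em et al.}~\cite{BEAUDOU} did this for the game {\bf 0.33} on subdivided stars and bistars. Dailly, Moncel and Parreau~\cite{DMP} did it for finite connected subtraction games on any graph with a pendant path. We use their induction on the fixed graph. In our setting, however, the number of options grows with the path.

Let $G$ be a connected graph with a root $v$, and write $|G|$ for its order. We denote by $G(n)$ the graph obtained by attaching at $v$ a path of $n$ new vertices, called a {\em tail} of length $n$, and we set
$$\LL(G)=\{n\ge 0:\ G(n)\mbox{ is a $\PP$-position}\}.$$
Paths correspond to $G=K_1$. For every $G$, we prove the following.
\begin{itemize}
\item For the disjunctive and diminished disjunctive compounds under normal play, $\LL(G)$ is ultimately periodic.
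\item For the conjunctive compound, $\LL(G)\subseteq[0,9]$ under normal play and $\LL(G)\subseteq\{0,1\}$ under mis\`ere play.
\item For the continued conjunctive compound, $\LL(G)$ consists, up to a finite set, of the numbers $5\cdot2^i+t$ (normal play) or $7\cdot 2^i+t$ (mis\`ere play), where $t$ takes at most two consecutive values.
\item For the two selective compounds, $\LL(G)$ has period~5 under normal play. Under mis\`ere play it has period~5 from $n=13$ on with the long ending rule, and period~7 from $n=80|G|$ on with the short one.
\end{itemize}
In each case a finite description of $\LL(G)$ can be computed from $G$.

Five of these ten results have bounds that do not depend on $G$. For these five versions we show that, in any graph, an edge subdivided at least 33 times can be subdivided five more times without changing the outcome. This gives polynomial algorithms when the number of vertices of degree at least three is bounded, whatever their degrees. For the selective compounds under normal play we list all losing subdivided stars. For the version of period~7, we show that the preperiod can grow linearly with $|G|$.

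Section~\ref{sec:rules} collects the rules for evaluating compounds and corrects two statements of~\cite{GS}. Section~\ref{sec:main} treats the versions in turn, and Section~\ref{sec:discussion} lists what remains open.

\section{The twelve compounds and their values}
\label{sec:rules}

The components of a position are the connected components of the current graph. A component {\em ends} when a move deletes all its vertices. A player moves in exactly one component in a {\em disjunctive} compound, in all components in a {\em conjunctive} compound, and in any nonempty set of components in a {\em selective} compound. Under the {\em long rule} play continues until the graph is empty. Under the {\em short rule} it stops when a component ends.

The options of a connected graph $C$ are always the graphs $C-N[u]$. We call an integer {\em good} if it is even under normal play, or odd under mis\`ere play. The following rules are classical~\cite[Chapter~14]{ONAG}; see also~\cite{SMITH}.

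\medskip
\noindent{\bf Disjunctive compound} (long rule).
Under normal play, the \SP\ number $\rho(C)$ is the least nonnegative integer that is not the value of an option. The value of a union is the Nim-sum $\oplus$ of the values of its components. The losing positions are those of value~0.

\medskip
\noindent{\bf Diminished disjunctive compound} (short rule).
Under normal play, the foreclosed \SP\ number $F^+$ follows the same rules, except that a component which can be ended in one move has value $*$. Any Nim-sum involving $*$ equals $*$.

\medskip
\noindent{\bf Conjunctive compound} (short rule).
The {\em remoteness} $R(C)$ is one more than the least good value of an option or, if there is none, one more than the largest value of an option. The empty graph has value~0, and a nonempty union takes the minimum over its components. A position is losing when its remoteness is good.

\medskip
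\noindent{\bf Continued conjunctive compound} (long rule).
The {\em suspense number} $S(C)$ is one more than the largest good value of an option or, if there is none, one more than the least value of an option. The empty graph has value~0, and a union takes the maximum over its components. A position is losing when its suspense number is good.

\medskip
\noindent{\bf Selective compound} (long rule).
Under normal play, a position is losing exactly when all its components are. A position with at least two components has the same outcome under mis\`ere play as under normal play.

\medskip
\noindent{\bf Shortened selective compound} (short rule).
Under either convention, a nonempty position is losing exactly when all its components are losing under that convention. The normal outcomes are those of the selective compound. Under mis\`ere play, ending a component loses at once.

\medskip
The last two mis\`ere versions are interchanged in Sections~3.5 and~3.6 of the arXiv text of~\cite{GS}. Indeed, two isolated vertices form a mis\`ere $\NN$-position under the long rule and a mis\`ere $\PP$-position under the short rule. The period~7 proved there thus belongs to the {\em shortened} selective compound. The set of period~5 given there also needs a correction for a few small paths, made in Lemma~\ref{lem:miserepaths}.

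\section{Compound \NK\ on graphs with long paths}
\label{sec:main}

Let $P_n$ be the path on $n$ vertices, with $P_0$ and $P_{-1}$ empty. Throughout, $G$ is a connected graph with root $v$. For $n\ge1$, playing a vertex of the tail of $G(n)$ other than the first gives a {\em tail option}
\begin{equation}\label{eq:tail}
G(a)\cup P_b,\qquad a+b=n-3,\quad 0\le a\le n-2.
\end{equation}
The other options, which we call {\em side options}, have the form
\begin{equation}\label{eq:side}
H\cup G'(n)\qquad\mbox{or}\qquad H\cup P_{n-d},\quad d\in\{0,1,2\},
\end{equation}
according to whether $v$ survives or not. Here $G'$ is a connected rooted graph smaller than $G$, and $H$ may be empty. The pairs $(H,G')$ and $(H,d)$ that occur do not depend on $n$. When $G=K_1$ only the second form occurs, which starts our inductions on $|G|$.

We will also need to pass from tails to subdivided edges. Let $u,u'$ be vertices, possibly equal, of a graph $K$. For $m\ge2$, let $K[m]$ be obtained by adding a new path $p_1\dots p_m$ and the edges $up_1$ and $p_mu'$. We call this path a {\em thread} of length $m$.

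A function $\mu$ on graphs is a {\em valuation} if its value on a connected graph is determined by the set of values of the options, and its value on any graph is determined by the multiset of values of the components. Remoteness is a valuation. For the selective compound, so are the normal outcome and the pair formed by the normal and mis\`ere outcomes. The next lemma matches options in the manner of Guy and Smith~\cite{GUYSMITH}; compare~\cite[Theorem~3.3]{SONG}.

\begin{lemma}\label{lem:thread}
Let $\mu$ be a valuation, and let $p\ge1$ and $q\ge0$. Suppose that $\mu(G(n+p))=\mu(G(n))$ for every $G$ and every $n\ge q$. Then $\mu(K[m+p])=\mu(K[m])$ for all $K,u,u'$ and all $m\ge 2q+p+2$.
\end{lemma}

\begin{proof}
We use induction on $|K|$, and may assume that $K[m]$ is connected. It suffices to show that the two graphs have the same set of option values.

Playing a vertex of the thread other than its first or last leaves $K$ with two tails. Their lengths are any two nonnegative integers with sum $m-3$ in the first graph, and with sum $m+p-3$ in the second. Since $m-3\ge2q$, in the first case some tail has length at least $q$ and can be lengthened by $p$. Since $m+p-3\ge 2(q+p)-1$, in the second case some tail has length at least $q+p$ and can be shortened by $p$. These moves therefore give the same values.

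For any other move, make the corresponding choice in both graphs. If $u$ and $u'$ both survive, the induction hypothesis applies. Otherwise the thread becomes a tail or a path component, with at least $m-2$ vertices in the first graph and $p$ more in the second. As $P_k=K_1(k-1)$ and $m-3\ge q$, the values agree again.
\end{proof}

\subsection{Disjunctive and diminished disjunctive compounds}

\play{Normal play}

We use two known facts: the sequence $\rho(P_n)$ is ultimately periodic with period~34~\cite[Chapter~4]{WW}, and the sequence $F^+(P_n)$ is ultimately periodic with period~84~\cite[Section~3.2]{GS}. The finite-state argument below is that of~\cite[Theorem~3.2]{SONG}, where the values are assumed to be bounded. Truncating them at a power of two allows us to work without this assumption.

\begin{theorem}\label{th:disj}
Let $g(n)$ denote either $\rho(G(n))$ or $F^+(G(n))$. For every integer $k\ge0$, the set $\{n: g(n)=k\}$ is ultimately periodic, with a computable period and preperiod. In particular, this holds for $\LL(G)$.
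\end{theorem}

\begin{proof}
We use induction on $|G|$, for all $k$ together. Let $h(b)$ be the value of $P_b$, with $h(-1)=h(0)=0$. Choose a power of two $M$ larger than $k$ and than every integer value of $h$. Put $\bar g(n)=g(n)$ if $g(n)\in[0,M-1]$, and $\bar g(n)=*$ otherwise.

For $n\ge3$, the graph $G(n)$ cannot be ended in one move. Hence $\bar g(n)$ is the least element of $[0,M-1]$ that is not the value of an option, or $*$ if there is none. By the choice of $M$, a tail option with $\bar g(a)=*$ has no value in $[0,M-1]$.

Let $E(n)$ be the set of values in $[0,M-1]$ taken by the side options. By~(\ref{eq:side}) and the induction hypothesis, $E$ is ultimately periodic. Choose $p$ and $q$ so that both $E$ and $h$ have period $p$ from $q$ on. For $n\ge q+3$, consider the state
$$\Big(n\bmod p,\quad \big(\bar g(n-q-2),\dots,\bar g(n-1)\big),\quad
\big\{(a\bmod p,\bar g(a)):a\le n-q-3\big\}\Big).$$
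When $a\le n-q-3$, the value $h(n-3-a)$ depends only on $n-a$ modulo $p$. The state at $n$ therefore determines $\bar g(n)$, and hence the state at $n+1$. There are finitely many states, and the first repetition gives a period and a preperiod of $\bar g$.
\end{proof}

\subsection{Conjunctive compound}

The moves used on paths in~\cite[Section~3.3]{GS} work in every graph.

\begin{theorem}\label{th:conj}
Under normal play, $R(G(n))=3$ for every $n\ge10$. Under mis\`ere play, $R(G(n))=2$ for every $n\ge2$.
\end{theorem}

\begin{proof}
Under normal play we have $R(P_4)=2$. For $n\ge 10$, the graph $G(n-7)$ cannot be ended in one move, so its remoteness is at least~2. The option $G(n-7)\cup P_4$ thus has remoteness~2. No option is empty, so $R(G(n))=3$.

Under mis\`ere play, a move at distance two from the last vertex of the tail isolates that vertex. This option has remoteness~1, which is the least good value.
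\end{proof}

\subsection{Continued conjunctive compound}

We treat the two conventions together. For $i\ge0$, set
$$(x_i,e_i)=\begin{cases}(10\cdot2^i-6,\ 2i+2)&\mbox{under normal play,}\\
(7\cdot2^i-6,\ 2i+1)&\mbox{under mis\`ere play.}\end{cases}$$
Then $x_{i+1}=2x_i+6$, $e_{i+1}=e_i+2$, and $e_i$ is good. With $s(n)=S(P_n)$, the results of~\cite[Section~3.4]{GS} say that $s(n)<e_0$ for $n<x_0$ and that
\begin{equation}\label{eq:s}
s(x_i)=s(x_i+1)=e_i,\qquad s(n)=e_i+1\quad\mbox{for }x_i+2\le n<x_{i+1}.
\end{equation}
This follows by induction from two observations. For $x_i+2\le n<x_{i+1}$, some option of $P_n$ has a longest component of order $x_i$ or $x_i+1$. For the next two values of $n$, every option has a longest component of order in $[x_i+2,x_{i+1}-1]$.

Call an integer sequence $\varphi$ {\em regular} if there are an integer $r\ge0$ and a function $w:\mathbb Z\to\{-2,-1,0,1\}$, equal to $-1$ for $t<-r$ and to $1$ for $t>r$, such that for all large $i$,
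\begin{equation}\label{eq:regular}
\varphi(x_i+t)=e_i+w(t)\qquad\mbox{whenever }x_{i-1}+r<x_i+t<x_{i+1}-r.
\end{equation}
A regular sequence thus eventually agrees with $s$, except in a bounded window around each $x_i$, where it shows one fixed pattern. The sequences $s(n-d)$ are regular, and so is the maximum of a regular sequence and a constant.

\begin{theorem}\label{th:susp}
Under both normal and mis\`ere play, the sequence $f(n)=S(G(n))$ is regular for every $G$.
\end{theorem}

\begin{proof}
We use induction on $|G|$. By~(\ref{eq:side}), the values of the side options form finitely many regular sequences, and we take a common $r$ for them. Choose $i_0$ so large that
\begin{itemize}
\item for $i\ge i_0$, each side sequence satisfies~(\ref{eq:regular}) and is at most $e_i+1$ for all $n<x_{i+1}-r$;
\item $f(0),f(1)\le e_{i_0}$, and $D:=x_{i_0}-1$ is larger than $r$.
\end{itemize}
We proceed in three steps.

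\medskip
\noindent{\em 1. Outside the windows.} We claim that for $i\ge i_0$,
\begin{align}
f(n)&\le e_i &&\mbox{for }n\le x_i-D,\label{eq:A}\\
f(n)&\le e_i+1 &&\mbox{for }n\le x_{i+1}-D-2,\label{eq:B}\\
f(n)&= e_i+1 &&\mbox{for }x_i+3\le n\le x_{i+1}-D-2.\label{eq:C}
\end{align}
Inequality~(\ref{eq:A}) holds for $i_0$. Assume it for $i$, and let $2\le n\le x_{i+1}-D-2$. By induction on $n$, every option of $G(n)$ has value at most $e_i+1$. The tail option with $a=\min(n-2,x_i-D)$ has $b\le x_i+1$, so its value is at most $e_i$. Since $e_i+1$ is not good, (\ref{eq:B}) follows.

If moreover $n\ge x_i+3$, there is a tail option with $b\in\{x_i,x_i+1\}$ and $a\le x_i-D$. Its value is exactly $e_i$, which gives~(\ref{eq:C}). Finally, for $n=x_{i+1}-D-1$ and $n=x_{i+1}-D$, all options still have value at most $e_i+1$. This gives~(\ref{eq:A}) for $i+1$.

\medskip
\noindent{\em 2. From one window to the next.} Let $W=[-D-1,2]$ and put $w_i(t)=f(x_i+t)-e_i$ for $t\in W$. By~(\ref{eq:B}), $w_i\le1$. In view of~(\ref{eq:C}), it remains to show that $w_i$ is eventually at least $-2$ and independent of $i$.

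Fix $i>i_0$ and $t\in W$. We list the values of the options of $G(x_{i+1}+t)$ after subtracting $e_{i+1}$, so that the good values become the even ones. In a tail option write $a=x_i+t'$. Then $b=x_i+3+t-t'$, and $b<x_{i+1}$.
\begin{itemize}
\item[(a)] If $t'\le t+1$, then $s(b)=e_i+1$, and the value is $-1$ by~(\ref{eq:B}). The value is also $-1$ if $a$ lies in the range of~(\ref{eq:C}). Such options exist, for instance $a=0$.
\item[(b)] If $t+2\le t'\le2$, then $x_{i-1}+2\le x_i-D\le b\le x_i+1$. By~(\ref{eq:s}), the value is
$$\max(w_i(t'),0)-2\ \mbox{ if }t'\le t+3,\qquad \max(w_i(t'),-1)-2\ \mbox{ if }t'\ge t+4.$$
\item[(c)] The remaining tail options have $a=x_{i+1}+t''$ with $t''\in W$ and $t''\le t-2$. Here $b\le D$, so $s(b)<e_i$.
\item[(d)] The side options have values in $[-2,1]$ that depend only on $t$.
\end{itemize}
By induction on $t$, all these values are at least $-3$, so that $w_{i+1}(t)\ge-2$. In particular, the value in~(c) is $w_{i+1}(t'')$.

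Let $Z$ be the set of $t\in W$ at which some side option has value $0$, and let $Y$ be the set at which some side option has value $-2$. The definition of suspense now gives the following rule.
\begin{quote}
We have $w_{i+1}(t)=1$ if $t\in Z$ or if $w_{i+1}(t'')=0$ for some $t''\le t-2$. Otherwise, $w_{i+1}(t)=-1$ if some option has value $-2$. In the remaining case, $w_{i+1}(t)=-2$ if some option has value $-3$, and $w_{i+1}(t)=0$ if none has.
\end{quote}
Hence $w_{i+1}$ is a function of $\max(w_i,-1)$, and this function does not depend on $i$.

\medskip
\noindent{\em 3. The pattern becomes constant.} Suppose first that no $w_i$ with $i\ge i_0+2$ takes the value~0. By the rule, $\max(w_i,-1)$ is then $1$ on $Z$ and $-1$ elsewhere, so $w_{i+1}$ is independent of $i$.

Suppose now that some $w_i$ with $i\ge i_0+2$ takes the value~0, and let $z$ be its first zero. Then $z\notin Y\cup Z$. Let $\tau$ be the largest $t\in W$ with $w_i(t)\le0$. By the rule, $\tau=z+1$ if $z+1\in W\setminus Z$, and $\tau=z$ otherwise. By~(\ref{eq:A}) we have $\tau\ge-D$, so $\tau-1\in W$.

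For $t\le\tau-2$, some option of type~(b) has value $-2$: take $t'=\tau$ if $t=\tau-2$, and $t'=z$ otherwise. The other options of type~(b) then have no effect in the rule. For $t\ge\tau-1$, all options of type~(b) have value $-1$. Thus $w_{i+1}$ is determined by $\tau$, and hence by $z$.

Let $z'$ be the least $t\ge\tau-1$ outside $Y\cup Z$. Since $z$ is such a $t$, we have $z'\le z$. Every $t<z'$ has an option of even value, so $w_{i+1}(t)=\pm1$. At $z'$ all options therefore have value $\pm1$, and $w_{i+1}(z')=0$. So $w_{i+1}$ also has a zero, and its first zero is at most $z$. As $W$ is finite, the first zero eventually stops moving, and from then on $w_i$ is constant.
\end{proof}

\begin{corollary}\label{cor:susp}
For every $G$ and either convention, there is a set $T$ of at most two consecutive integers such that $\LL(G)$ differs by a finite set from $\{x_i+t: i\ge0,\ t\in T\}$. Both $T$ and the finite set are computable.
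\end{corollary}

\begin{proof}
Let $T$ be the set of $t\in W$ at which the limiting pattern is even. By~(c), no two elements of $T$ differ by more than~1. By induction, the constants $r$ and $i_0$ can be computed. The limit is reached as soon as $w_{i+1}=w_i$ for some $i>i_0$.
\end{proof}

\subsection{Selective compound}

\play{Normal play}

Here $P_n$ is losing exactly when $n\equiv0$ or $4\pmod5$~\cite[Section~3.5]{GS}. This period extends to all graphs, with no preperiod.

\begin{theorem}\label{th:sel}
For every $G$ and every $n\ge0$, the graphs $G(n)$ and $G(n+5)$ have the same outcome.
\end{theorem}

\begin{proof}
By moving the root to the end of the tail, it is enough to compare $G$ and $G(5)$. We use induction on $|G|$. For $u\in V(G)$, the graph $G(5)-N[u]$ is obtained from $G-N[u]$ by adding a tail of length~5, a component $P_5$, or a component $P_4$. These two graphs thus have the same outcome. In particular, if $G$ is an $\NN$-position, so is $G(5)$.

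If $G$ is losing, it remains to check the five moves on the tail. The first three leave a component $P_3$, $P_2$ or $P_1$. The last two leave $G(2)$ or $G(3)$, each of which has $G$ as an option. All five lead to $\NN$-positions.
\end{proof}

A {\em subdivided star} consists of a centre with any number of tails, called {\em legs}. We can now solve these graphs explicitly.

\begin{theorem}\label{th:stars}
Let $n_j$ be the number of legs of length congruent to $j$ modulo~5 in a subdivided star. The star is losing if and only if the condition in its row holds.
\begin{center}
\begin{tabular}{|c|l|l|}
\hline
{\rm A} & $n_1\ge2$ or $n_3\ge2$ & $n_4=0$ and $n_2+n_3$ is odd, or\\
 & & $n_4\ge2$ is even and $n_2+n_3$ is even\\ \hline
{\rm B} & $n_1=1$, $n_3=0$ & $n_2$ is odd and $n_4\ne1$\\ \hline
{\rm C} & $n_1=1$, $n_3=1$ & $n_2$ is even and $n_4\in\{0,3,5,7,\dots\}$\\ \hline
{\rm D} & $n_1=0$, $n_3=0$ & $n_2$ is even and $(n_2,n_4)\ne(0,0)$\\ \hline
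{\rm E} & $n_1=0$, $n_3=1$ & $n_2=n_4=0$, or $n_2$ is odd and $n_4=1$\\ \hline
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:sel}, we may assume that all legs have length at most~4. There is a winning move deleting the centre exactly when $n_2=n_3=n_4=0$, or when $n_3=0$ and $n_1+n_2=1$. None of these positions is listed. Every other move either isolates a vertex, and so loses, or shortens a leg in one of the ways
$$2\to0,\qquad 3\to0,\qquad 3\to1,\qquad 4\to1,\qquad 4\to2.$$

We first check that no move joins two listed positions. A move within row~A changes the parity of $n_4$, or fixes $n_4$ and changes the parity of $n_2+n_3$. A move within another row changes the parity of $n_2$, and in row~E it cannot lead from $n_4=1$ to $n_2=n_4=0$. A move from a listed position to another row leads
\begin{itemize}
\item from A to C or E, with $n_4=0$ and $n_2$ odd, or with $n_4\ge2$ even;
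\item from B to A, with $n_2+n_3$ odd and $n_4\ge1$;
\item from C to B with $n_2$ even, to A with $n_2+n_3$ even and $n_4$ zero or odd, or to A with $n_2+n_3$ odd and $n_4\ge2$;
\item from D to B, with $n_2$ even;
\item from E to a position with $n_2=n_3=n_4=0$, to B with $n_4=1$, or to C or D with $n_2$ odd.
\end{itemize}
None of these positions is listed.

Now take an unlisted position that cannot be won by deleting the centre. The following moves reach a listed position.
\begin{itemize}
\item[A.] If $n_4$ is odd, one of $4\to1$ and $4\to2$ gives the required parity. If $n_4$ is even and $n_2>0$, play $2\to0$. Otherwise play $3\to0$. When $n_4\ge2$, the number $n_3$ was odd and we stay in row~A. When $n_4=0$, we reach $n_2=n_4=0$ with $n_3$ odd, which is always listed.
\item[B.] If $n_4=1$, play $4\to1$ for $n_2$ odd and $4\to2$ for $n_2$ even. Otherwise play $2\to0$.
\item[C.] If $n_4=1$, play $4\to1$ for $n_2$ even and $4\to2$ for $n_2$ odd. If $n_4\ge2$ is even, play $3\to1$ for $n_2$ even and $3\to0$ for $n_2$ odd. Otherwise play $2\to0$.
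\item[D.] Here $n_2\ge3$ is odd. Play $2\to0$.
\item[E.] Play $3\to0$ for $n_2$ even and $3\to1$ for $n_2$ odd.
\end{itemize}
The listed positions are therefore the losing ones.
\end{proof}

\play{Mis\`ere play}

We begin with the corrected list of losing paths.

\begin{lemma}\label{lem:miserepaths}
The path $P_n$ is losing if and only if $n\in\{1,2,6,7\}$, or $n\ge14$ and $n\equiv0$ or $4\pmod5$. In particular, its normal and mis\`ere outcomes agree for $n\ge11$.
\end{lemma}

\begin{proof}
Disconnected options have their normal outcome. So $P_n$ has a disconnected losing option exactly when $n-3$ is a sum of two elements of $\{4,5,9,10,\dots\}$, that is, when $n\ge11$ and $n\equiv1,2,3\pmod5$. For any other $n\ge3$, the path $P_n$ is losing exactly when $P_{n-2}$ and $P_{n-3}$ are not. Since $P_1$ and $P_2$ are losing and $P_0$ is not, the list follows by induction.
\end{proof}

Guignard and Sopena noticed that the two conventions eventually give the same losing paths, and left this unexplained. The reason is that a long tail lets the winner disconnect the board, and it applies to every graph.

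\begin{theorem}\label{th:selmis}
For every $G$ and every $n\ge13$, the graph $G(n)$ has the same outcome under normal and mis\`ere play.
\end{theorem}

\begin{proof}
We use induction on $|G|$. An option other than $G(n-2)$ and $G(n-3)$ is disconnected, or has the form $G'(n)$, or is a path on at least 11 vertices. In each case its two outcomes agree.

Suppose that $G(n)$ has an option that is losing under normal play. If this option is $G(n-2)$ or $G(n-3)$, Theorem~\ref{th:sel} lets us replace it by $G(n-7)\cup P_4$ or $G(n-8)\cup P_5$. We thus find an option that is also losing under mis\`ere play.

Suppose instead that $G(n)$ is losing under normal play. Then so is $G(n-10)$. The graphs $G(n-2)$ and $G(n-3)$ have the disconnected losing options $G(n-10)\cup P_5$ and $G(n-10)\cup P_4$, respectively. Hence every option of $G(n)$ is a mis\`ere $\NN$-position.
\end{proof}

\subsection{Shortened selective compound}

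\play{Normal play}

The outcomes are those of the selective compound, so Theorems~\ref{th:sel} and~\ref{th:stars} apply.

\play{Mis\`ere play}

In this subsection all congruences are modulo~7. A nonempty path $P_n$ is losing exactly when $n\equiv1$ or $2$ (see~\cite[Section~3.5]{GS} and the end of Section~\ref{sec:rules}). Let
$$J=\{2,3\}\cup\{j\ge4: j\equiv4\mbox{ or }5\}.$$
The tail option $G(n-j)\cup P_{j-3}$ is then losing exactly when $j\in J$ and $n-j\in\LL(G)$.

\begin{theorem}\label{th:seven}
For every $G$ and every $n\ge80|G|$, the graphs $G(n)$ and $G(n+7)$ have the same outcome.
\end{theorem}

\begin{proof}
We use induction on $|G|$ and write $\LL=\LL(G)$. Let $q=80(|G|-1)+3$. By~(\ref{eq:side}), there is a set $E$ of residues such that, for $n\ge q$, some side option of $G(n)$ is losing exactly when the residue of $n$ is in $E$.

At most seven elements of $\LL$ are the first element of $\LL$ in their residue class. So some interval $[m,m+9]$ with $q\le m\le q+70$ contains none of them. The sets $\LL\cap[0,m-1]$ and $\LL\cap[0,m+9]$ then have the same set $\Sigma$ of residues. Let $F$ be the set of residues $r\notin E$ such that $r-4\notin\Sigma$ and $r-5\notin\Sigma$. Every $n\ge m$ in $\LL$ has its residue in $F$.

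We prove by induction that, for $n\ge m+3$, we have $n\in\LL$ exactly when the residue $r$ of $n$ lies in $F\cap\Sigma$. This suffices, since $m+3\le 80|G|$. By the choice of $m$ and the induction hypothesis, all elements of $\LL$ below $n$ have their residue in $\Sigma$. We may assume $r\in F$. Then $n\in\LL$ exactly when neither $n-2$ nor $n-3$ is in $\LL$.

If $r\in\Sigma$, then neither $r-2$ nor $r-3$ is in $F$, because $(r-2)-5\equiv(r-3)-4\equiv r$. Hence $n\in\LL$.

If $r\notin\Sigma$, let $n'\in[m+3,m+9]$ have residue $r$. Then $n'\notin\LL$, so $n'-2$ or $n'-3$ is in $\LL$. Thus $r-2$ or $r-3$ is in $F\cap\Sigma$. Either $n=n'$, or the induction hypothesis puts $n-2$ or $n-3$ in $\LL$. In both cases $n\notin\LL$.
\end{proof}

The dependence on $|G|$ cannot be removed, even for stars with four legs.

\begin{theorem}\label{th:four}
For $b,n\ge0$, the subdivided star with legs $1,1,b,n$ is losing if and only if, possibly after exchanging $b$ and $n$, one of the following holds:\\
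1. $(b,n)\equiv(1,5)$, $(1,6)$, $(3,4)$ or $(4,4)$;\\
2. $(b,n)\equiv(2,0)$, $(0,5)$ or $(5,2)$, and $b<n$;\\
3. $n\equiv6$, and $b\in\{0,9,16,23,\dots\}$.
\end{theorem}

\begin{proof}
Let
$$A=\{0\}\cup\{k:k\equiv1,2\},\quad B=\{1,2\}\cup\{k:k\equiv3,4\},\quad C=\{0,1\}\cup\{k:k\equiv2,3\}.$$
The centre is deleted by playing one of the two fixed leaves, the first vertex of a variable leg, or the centre itself. One of these moves wins exactly when $b$ and $n$ are both in $A$, or one is in $A$ and the other in $B$, or both are in $C$. No listed pair has this form. Any other winning move must subtract an element of $J$ from $b$ or from $n$.

No such subtraction joins two listed pairs. Indeed, fix $b$ and let $n<n'$ both form a listed pair with $b$. Then $n'-n\equiv0$ or $\pm1$, unless
$$(b,n,n')\equiv(0,2,5),\quad(2,5,0),\quad(5,0,2)\quad\mbox{or}\quad(6,0,2).$$
In the first three cases $n<b<n'$, and in the last $n=0$ and $n'\ge9$. In all four, $n'-n$ is at least~9 and is congruent to 2 or~3. So $n'-n\notin J$.

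Now let $(b,n)$ be unlisted, with residues $0\le r\le r'\le6$. Deleting the centre wins if $r\in\{1,2\}$ and $r'\le4$, if $r=r'=3$, if $b=0$ and $1\le r'\le4$, or if $b=n=0$. In the other cases a listed pair is reached as follows.
\begin{itemize}
\item If $r\ge3$ and $r'\ge5$, subtract $r-1$ from $b$.
\item If $r=2$ and $r'\ge5$, subtract 2 from $b$.
\item If $r=0$, $b\ge7$ and $1\le r'\le4$, subtract 2 from $b$ when $r'\le2$, and 3 otherwise.
\item If $r=0$, $b\ge7$ and $r'\ge5$, subtract 3 from $n$ when $r'=5$, and reduce $n$ to 2 when $r'=6$.
\item If $r=r'=0$, assume $b\le n$. Subtract 2 from $n$ when $b<n$, and 5 when $b=n$.
\end{itemize}
This covers all unlisted pairs.
\end{proof}

\begin{corollary}\label{cor:sharp}
There are arbitrarily large rooted trees $G$ such that $G(n)$ and $G(n+7j)$ have different outcomes for $n=|G|-8$ and every $j\ge1$.
\end{corollary}

\begin{proof}
Let $G$ be the star with legs $1,1,7i+5$, rooted at its centre. Then $|G|=7i+8$, and $G(7k)$ is losing exactly when $k\le i$.
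\end{proof}

\subsection{Graphs with many subdivided edges}

We call {\em uniform} the following five versions: the conjunctive and selective compounds under both conventions, and the shortened selective compound under normal play.

\begin{theorem}\label{th:uniform}
In each uniform version, $K[m]$ and $K[m+5]$ have the same outcome for every graph $K$, all vertices $u,u'$ and every $m\ge33$. In the conjunctive versions they also have the same remoteness.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:thread}. For remoteness, Theorem~\ref{th:conj} allows $(p,q)=(1,10)$. For the normal selective outcome, Theorem~\ref{th:sel} allows $(p,q)=(5,0)$. For the pair of selective outcomes, Theorems~\ref{th:sel} and~\ref{th:selmis} allow $(p,q)=(5,13)$. The resulting thresholds are 23, 7 and 33.
\end{proof}

\begin{corollary}\label{cor:algo}
In each uniform version, the outcome of a graph of order $N$, and a winning move if there is one, can be found\\
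1. in linear time on the subdivisions of any fixed graph;\\
2. in time $N^{O(k^2)}$ on graphs with at most $k$ vertices of degree at least three, where $k\ge1$.
\end{corollary}

\begin{proof}
We use the valuations of the previous proof. Removing five vertices at a time, we can {\em reduce} every thread, tail, path component and cycle component to fewer than 40 vertices without changing the value. A subdivision of a fixed graph reduces in linear time to a graph of bounded order, and so does each option of one of its components.

For the second claim, let $B$ be the set of vertices of degree at least three in the input. A reduced connected position that misses $B$ is a short path or cycle. Any other is described by the vertices of $B$ that it contains, the number of tails of each length at each of them, and the number of threads of each length between each two of them, possibly equal. There are $N^{O(k^2)}$ such descriptions. We evaluate them recursively, reducing the components of each option and storing the values found.

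A winning move is read from the values of the components and of their options. In a conjunctive compound, lower every remoteness by one. In a normal selective compound, move every $\NN$-component to a losing position. For a disconnected position under mis\`ere play, the same move wins unless it leaves fewer than two components. In that case all components but one can be ended. End them, and also make a mis\`ere winning move in the last component if it has one.

Finally, in the first claim only boundedly many options need to be tried. A move far from both ends of a thread can be shifted by five vertices without changing its value, so vertices within distance 20 of an end suffice.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Table~\ref{table:summary} summarizes the results for an arbitrary connected rooted graph. The two versions left unsolved on paths in~\cite{GS} remain unsolved here.

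\begin{table}[ht]
\begin{center}
\begin{tabular}{|r|l|}
\hline
\bf Compound version & \bf Losing set $\LL(G)$\\
\hline
disjunctive, normal & ultimately periodic\\
diminished disjunctive, normal & ultimately periodic\\
conjunctive, normal & contained in $[0,9]$\\
conjunctive, mis\`ere & contained in $\{0,1\}$\\
continued conjunctive, normal & ultimately $5\cdot2^i+t$, at most two values of $t$\\
continued conjunctive, mis\`ere & ultimately $7\cdot2^i+t$, at most two values of $t$\\
selective, normal & period 5 from $n=0$\\
selective, mis\`ere & as in normal play from $n=13$\\
shortened selective, normal & period 5 from $n=0$\\
shortened selective, mis\`ere & period 7 from $n=80|G|$\\
\hline
\end{tabular}
\end{center}
\caption{\label{table:summary}Losing lengths of a tail attached to a graph $G$}
\end{table}

Theorem~\ref{th:disj} shows that each \SP\ number occurs on an ultimately periodic set of lengths. It does not show that only finitely many numbers occur, or that the period divides~34. Songsuwan~\cite{SONG} conjectures both for a level-regular tree with a tail at its root.

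For the continued conjunctive compound we have varied only one tail. It would be interesting to know whether the ratio~2 still governs the losing positions when two tails grow independently.

For the shortened selective compound under mis\`ere play, Corollary~\ref{cor:sharp} rules out an analogue of Theorem~\ref{th:uniform} with any period and threshold. Theorem~\ref{th:four} suggests a possible substitute. Can the losing subdivisions of a fixed graph always be described by congruences and linear inequalities between the lengths of the edges?

\begin{thebibliography}{99}

\bibitem{BEAUDOU} L.~Beaudou, P.~Coupechoux, A.~Dailly, S.~Gravier, J.~Moncel, A.~Parreau and \'E.~Sopena. Octal games on graphs: the game 0.33 on subdivided stars and bistars. {\em Theoret. Comput. Sci.}, 746:19--35, 2018.

\bibitem{WW} E.~R. Berlekamp, J.~H. Conway and R.~K. Guy. {\em Winning Ways for Your Mathematical Plays}. Academic Press, 1982.

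\bibitem{BK} H.~L. Bodlaender and D.~Kratsch. Kayles and nimbers. {\em J. Algorithms}, 43:106--119, 2002.

\bibitem{ONAG} J.~H. Conway. {\em On Numbers and Games}. Academic Press, 1976.

\bibitem{DMP} A.~Dailly, J.~Moncel and A.~Parreau. Connected subtraction games on subdivided stars. arXiv:1807.10468, 2018.

\bibitem{FT} R.~Fleischer and G.~Trippen. Kayles on the way to the stars. In {\em Computers and Games 2004}, Lecture Notes in Comput. Sci. 3846, pages 232--245. Springer, 2006.

\bibitem{THESIS} A.~Guignard. {\em Jeux de coloration de graphes}. PhD thesis, Universit\'e Bordeaux~1, 2011.

\bibitem{GS} A.~Guignard and \'E.~Sopena. Compound Node-Kayles on paths. {\em Theoret. Comput. Sci.}, 410:2033--2044, 2009. Section numbers refer to arXiv:0806.3033.

\bibitem{GUYSMITH} R.~K. Guy and C.~A.~B. Smith. The $G$-values of various games. {\em Proc. Cambridge Philos. Soc.}, 52:514--526, 1956.

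\bibitem{SCHAEFER} T.~J. Schaefer. On the complexity of some two-person perfect-information games. {\em J. Comput. System Sci.}, 16:185--225, 1978.

\bibitem{SMITH} C.~A.~B. Smith. Graphs and composite games. {\em J. Combin. Theory}, 1:51--81, 1966.

\bibitem{SONG} N.~Songsuwan. Grundy values of Node-Kayles on level-regular trees. arXiv:2512.24221.

\end{thebibliography}

\end{document}
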